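\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Limits of hidden convexity in backward error minimization: approximation thresholds in $\ell_p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of hidden convexity in backward error minimization}
\institute{}
\maketitle

\begin{abstract}
Yang, Xia and Wang showed that minimizing the Euclidean backward error of a linear system is a hidden convex problem. We determine what remains of this when the solution is measured in $\ell_p$, the residual is measured in $\ell_q$, and the perturbation tolerances are given. For $1\le p\le2\le q<\infty$, a convex relaxation gives the optimal value within the factor $\gamma_q/\gamma_p$, where $\gamma_r$ is the $L_r$ norm of a standard normal variable. No smaller factor is achievable in polynomial time unless P${}={}$NP. For $p=\infty$ the problem splits into linearly many convex programs. For all other pairs no constant factor is achievable in polynomial time, assuming P${}\ne{}$NP or, when $q\le2\le p$, the exponential time hypothesis.
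\end{abstract}

\section{Introduction}
The normwise backward error goes back to Rigal and Gaches \cite{RG}; see also Chapter 7 of \cite{Hig}. Given tolerances $\alpha,\beta>0$, it is the least $\epsilon$ such that $x$ solves a system $(A+\Delta A)x=b+\Delta b$ with $\|\Delta A\|\le\epsilon\alpha$ and $\|\Delta b\|\le\epsilon\beta$. It has a closed form for any vector norms and the induced matrix norm. With the $\ell_p$ norm on solutions and the $\ell_q$ norm on residuals, minimizing it is the problem
\[
({\rm BE}_{p,q})\qquad \inf_{x\in\R^n}\ \frac{\|Ax-b\|_q}{\alpha\|x\|_p+\beta},
\]
where $A\in\R^{m\times n}$ and $b\in\R^m$. The standard tolerances are $\alpha=\|A\|_{p\to q}$ and $\beta=\|b\|_q$.

Yang, Xia and Wang \cite{YXW} merged the convex Farkas lemma and the S-lemma into one alternative theorem, the U-lemma. With it they reduced $({\rm BE}_{2,2})$, with the standard tolerances, to a convex problem in one variable. Related work treats local minimizers of trust-region problems coupled with convex programs \cite{SXL}, other nonquadratic extensions of the S-lemma \cite{Per}, and convergence of iterative solvers in the Euclidean backward error \cite{DNR}. Since the backward error makes sense in every norm, one may ask how much of the hidden convexity survives a change of norms.

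Partial answers are known for the homogeneous problem $\min\|Ax\|_q/\|x\|_p$. Let $\gamma_r$ be the $L_r$ norm of a standard normal variable. For $p=2<q<\infty$, Deshpande et al.\ \cite{DTV} obtained the approximation factor $\gamma_q$, and Guruswami et al.\ \cite{GRSW} proved that improving it is NP-hard. For invertible $A$, the problem amounts to computing $\|A^{-1}\|_{q\to p}$. The threshold for this operator norm is $1/\gamma_p$ when $p<2=q$ \cite{Nes,BRS,BGGLT}. For $p<2<q$, Bhattiprolu et al.\ \cite{BGGLT} proved hardness below $1/(\gamma_p\gamma_{q^*})$, where $q^*$ is conjugate to $q$. This bound never exceeds $\pi/2$. Constant factors have been excluded for many other pairs of exponents \cite{Bri,BV,BBH,BGGLT}.

In this paper we show that the approximation threshold of $({\rm BE}_{p,q})$, with $\alpha$ and $\beta$ part of the input, is
\begin{equation}\label{theta}
\Theta(p,q)=\begin{cases}
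1,& p=\infty,\\
\gamma_q/\gamma_p,& 1\le p\le 2\le q<\infty,\\
+\infty,&\text{otherwise}.
\end{cases}
\end{equation}
Every factor above $\Theta(p,q)$ is achievable in polynomial time and no factor below it is. The negative statement assumes the exponential time hypothesis (ETH) when $q\le2\le p<\infty$, and only P${}\ne{}$NP elsewhere. Under these assumptions, the Euclidean pair of \cite{YXW} is the only pair with $p<\infty$ that can be solved to arbitrary accuracy in polynomial time.

The main contribution is the middle line of (\ref{theta}). To our knowledge, the threshold for $p<2<q<\infty$ was not known even for the homogeneous problem. The lower bounds use the label cover method of \cite{GRSW,BRS}, the embedding and tensoring method of \cite{BGGLT}, and the link with product states found in \cite{BBH}. Much of the last line of (\ref{theta}) can also be derived from the results cited above, and we prove all of it in a uniform way. The upper bound needs a new argument because of the sum $\alpha\|x\|_p+\beta$, the same term that calls for the U-lemma in \cite{YXW}. The usual estimate for Gaussian rounding loses a constant at $p=2$, and the one for rounding with random signs loses a constant at $p=1$. We prove that on each instance one of the two roundings attains $\gamma_q/\gamma_p$.

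Section 2 collects the known theorems that we use. Section 3 analyzes the convex relaxation, and Section 4 proves the matching lower bounds. Section 5 concludes.

\section{Preliminaries}
We write $v(\cdot)$ for the optimal value of a problem, and $Y\succeq0$ ($Y\succ0$) when $Y$ is positive semidefinite (definite). The Moore--Penrose inverse of $B$ is $B^+$. For a matrix $X$, $\|X\|_r$ is the $\ell_r$ norm of its entries and $\|X\|_{p\to q}$ is the induced norm. The $L_r$ norm of a random variable is $\|\cdot\|_{L_r}$. For a standard normal $g$,
\[
\gamma_r^r=\E|g|^r=2^{r/2}\,\Gamma\!\left(\tfrac{r+1}{2}\right)/\sqrt\pi .
\]
The constant $\gamma_r$ is strictly increasing in $r$, and $\gamma_2=1$.

In statements about algorithms, $p,q\in[1,\infty]$ are fixed and are rational or infinite, the data are rational, and algorithms are deterministic. A minimization problem is \emph{approximable within $K$} if a polynomial time algorithm returns a number $w$ with $w\le v(\cdot)\le Kw$. ETH states that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

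Put $M=[A,-b]$ and $y=(x,\tau)\in\R^{n+1}$. By scaling and continuity,
\begin{equation}\label{hom}
v({\rm BE}_{p,q})=\min_{y\ne0}\frac{\|My\|_q}{\alpha\|x\|_p+\beta|\tau|}.
\end{equation}
In particular, the value is positive exactly when $M$ has full column rank.

The upper bound uses the best constants in Khintchine's inequality.
\begin{theorem}[Haagerup \cite{Haa}]\label{haag}
Let $\xi_i$ be independent uniform signs and let $1\le p\le2\le q<\infty$. Put $h_p=\min\{\gamma_p,2^{1/2-1/p}\}$. For every real vector $z$,
\[
h_p\|z\|_2\le\Big\|\sum_i z_i\xi_i\Big\|_{L_p},\qquad
\Big\|\sum_i z_i\xi_i\Big\|_{L_q}\le\gamma_q\|z\|_2 .
\]
\end{theorem}

The lower bounds start from two hard problems. An instance of \emph{label cover} is a regular graph $(V,E)$ with a map $\pi_{e,u}:\{1,\dots,L\}\to\{1,\dots,L'\}$ for each edge $e$ and each endpoint $u$ of $e$. A labeling $l:V\to\{1,\dots,L\}$ satisfies the edge $e=\{u,w\}$ if $\pi_{e,u}(l(u))=\pi_{e,w}(l(w))$.

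\begin{theorem}[Smooth label cover \cite{GRSW}; see also \cite{BRS}]\label{lc}
For every $\zeta>0$ there is an integer $k$ such that, for every $\delta>0$, there are $L$ and $L'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies fewer than $\zeta|E|$ edges, even when
\begin{itemize}
\item[(a)] every fiber of every $\pi_{e,u}$ has at most $k$ elements;
\item[(b)] for each $u$ and each $i\ne j$, the equality $\pi_{e,u}(i)=\pi_{e,u}(j)$ holds for at most a $\delta$ fraction of the edges $e$ at $u$;
\item[(c)] every set of $\theta|V|$ vertices with $\theta\ge\zeta$ spans at least $\theta^2|E|/2$ edges.
\end{itemize}
\end{theorem}

In the next theorem, $\mathbb C^{d\times d}$ carries the trace inner product, and the entries of the operator are available to any polynomial number of bits.

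\begin{theorem}[Harrow and Montanaro \cite{HM}; see also \cite{BKS}]\label{hm}
For a Hermitian operator $0\preceq P\preceq I$ on $\mathbb C^{d\times d}$, let
\[
h(P)=\max\{\langle X,PX\rangle:\ \|X\|_2=1,\ {\rm rank}\,X=1\}.
\]
Under ETH, no polynomial time algorithm distinguishes $h(P)=1$ from $h(P)\le1/2$.
\end{theorem}

\section{A convex relaxation and its exact gap}
Let $1\le p\le2\le q<\infty$. For a positive semidefinite matrix $Y$ of order $n+1$, define
\[
s(Y)=\Big(\sum_{i=1}^nY_{ii}^{p/2}\Big)^{1/p},\qquad
\rho(Y)=\Big(\sum_{j=1}^m(MYM^T)_{jj}^{q/2}\Big)^{1/q}.
\]
The function $s$ is concave because $p\le2$, and $\rho^2$ is convex because $q\ge2$. Hence
\[
({\rm CR})\qquad\max\left\{\alpha s(Y)+\beta\sqrt{Y_{n+1,n+1}}:\ \rho(Y)\le1,\ Y\succeq0\right\}
\]
is a convex program. To compare it with $({\rm BE}_{p,q})$, we need two facts about Gaussian moments.

\begin{lemma}\label{gauss}
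Let $1\le p\le2\le q<\infty$.
\begin{itemize}
\item[(i)] Every normal variable $X$, with any mean and possibly zero variance, satisfies $\|X\|_{L_p}\ge\gamma_p\|X\|_{L_2}$ and $\|X\|_{L_q}\le\gamma_q\|X\|_{L_2}$.
\item[(ii)] With $t=2/p-1$, we have $\ln\gamma_p^2\le-0.72\,t+t^2/2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We use the classical argument of crossing densities. By scaling and continuity, assume $X=u+wg$ with $u^2+w^2=1$ and $uw\ne0$. Let $f$ and $f_0$ be the densities of $X^2$ and $g^2$. The ratio $f(z)/f_0(z)$ is a constant multiple of
\[
\exp\left(-u^2z/(2w^2)\right)\cosh\left(u\sqrt z/w^2\right).
\]
It tends to zero at infinity. It is log-concave in $z$, since $\tanh(r)/r$ decreases for $r>0$. So $f\ge f_0$ on an interval with endpoints $0\le z_1<z_2<\infty$, and $f\le f_0$ outside it.

Let $\phi(z)$ be either of the convex functions $z^{q/2}$ and $-z^{p/2}$, and let $\ell$ be the affine function that agrees with $\phi$ at $z_1$ and $z_2$. Then $(\phi-\ell)(f-f_0)\le0$ everywhere. Also $\int\ell(f-f_0)=0$, because $\E X^2=\E g^2$. Therefore $\E\phi(X^2)\le\E\phi(g^2)$, which gives both inequalities.

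(ii) Let $F(r)=\ln\E|g|^r$. Then $F(2)=0$ and $2F'(2)=2-\ln2-\gamma_{\rm E}>0.72$, where $\gamma_{\rm E}=0.577\ldots$ is Euler's constant. Moreover,
\[
F''(r)=\sum_{j\ge0}\frac1{(r+1+2j)^2}\le\sum_{j\ge0}\frac1{(r+2j)(r+2j+2)}=\frac1{2r}.
\]
Taylor's formula at $2$ gives $F(p)\le-0.36(2-p)+(2-p)^2/(4p)$. Multiplying by $2/p$ proves the claim.\qed
\end{proof}

\begin{theorem}\label{main}
Let $1\le p\le2\le q<\infty$ and $\alpha,\beta>0$, and let $M$ have full column rank. Then
\begin{equation}\label{sandwich}
\frac1{v({\rm CR})}\ \le\ v({\rm BE}_{p,q})\ \le\ \frac{\gamma_q}{\gamma_p}\cdot\frac1{v({\rm CR})}.
\end{equation}
\end{theorem}
\begin{proof}
Write $\mu=v({\rm BE}_{p,q})$. The first inequality follows from (\ref{hom}) by taking $Y=yy^T$. For the second, by continuity and homogeneity it suffices to prove
\begin{equation}\label{goal}
\gamma_q\,\rho(Y)\ge\gamma_p\,\mu\,(\alpha s(Y)+\beta)
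\end{equation}
for every $Y\succ0$ with $Y_{n+1,n+1}=1$.

Fix such a $Y$ and write $s=s(Y)$. Put
\[
a=\frac{\alpha s}{\alpha s+\beta},\qquad c=1-a,\qquad t=\frac2p-1\in[0,1].
\]
The numbers $\omega_i=Y_{ii}^{p/2}/s^p$, $i=1,\dots,n$, sum to one. Define the weighted means
\[
Z_r=Z_r(x)=\Big(\sum_{i=1}^n\omega_i\,\big|x_i/\sqrt{Y_{ii}}\big|^r\Big)^{1/r}.
\]
They are nondecreasing in $r$, and $\|x\|_p=sZ_p$.

We shall construct a random vector $y=(x,\tau)$ with $\E yy^T=Y$ such that
\begin{eqnarray}
&&\|z^Ty\|_{L_q}\le\gamma_q\|z^Ty\|_{L_2}\quad\text{for all }z\in\R^{n+1},\label{c1}\\
&&\E(aZ_p+c|\tau|)^2\ge\gamma_p^2.\label{c2}
\end{eqnarray}
This is enough. Indeed, (\ref{c1}) applied to the rows of $M$, followed by (\ref{hom}), gives
\[
\gamma_q\rho(Y)\ge\left(\E\|My\|_q^q\right)^{1/q}\ge\mu(\alpha s+\beta)\,\big\|aZ_p+c|\tau|\big\|_{L_q}.
\]
Since $q\ge2$, (\ref{c2}) now yields (\ref{goal}).

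For any random $y$ with $\E yy^T=Y$ we have $\E Z_2^2=\E\tau^2=1$. Set $m_2=\E Z_p^2\le1$ and $m_1=\E Z_p|\tau|$. As $a^2+2ac+c^2=1$, the weighted arithmetic-geometric mean inequality gives
\begin{equation}\label{amgm}
\E(aZ_p+c|\tau|)^2=a^2m_2+2ac\,m_1+c^2\ge m_2^{a^2}m_1^{2ac}.
\end{equation}
The distribution of $y$ is chosen according to the size of $ac$.

\medskip
\noindent(a) \emph{Suppose $ac\le t$.} Let $\bar y$ be the last column of $Y$. Take $y$ normal with mean $\bar y$ and covariance $Y-\bar y\bar y^T$, which is positive semidefinite by the Schur complement. Then $\E yy^T=Y$ and $\tau=1$ almost surely. Lemma \ref{gauss}(i) gives (\ref{c1}) and $\E Z_p^p\ge\gamma_p^p$.

By H\"older's inequality, $\E Z_p^p\le m_1^{2-p}m_2^{p-1}$. Raising this to the power $2/p$, we get
\[
\gamma_p^2\le m_2\,(m_1^2/m_2)^t .
\]
Since $m_1^2\le m_2\le1$ and $ac\le t$,
\[
m_2^{a^2}m_1^{2ac}=m_2^{a}\,(m_1^2/m_2)^{ac}\ge m_2\,(m_1^2/m_2)^t\ge\gamma_p^2 .
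\]
Together with (\ref{amgm}), this proves (\ref{c2}).

\medskip
\noindent(b) \emph{Suppose $ac>t$.} We use random signs in a basis that diagonalizes one quadratic form, a device from \cite{NRT}. Let $Q$ be the symmetric matrix of the form $Z_2(x)^2-\tau^2$. Write $Y=WW^T$ with $W^TQW$ diagonal, and take $y=W\xi$ for a vector $\xi$ of independent uniform signs. Then $\E yy^T=Y$, and
\[
y^TQy={\rm tr}(W^TQW)={\rm tr}(QY)=0
\]
for every outcome. Thus $|\tau|=Z_2\ge Z_p$ always. Theorem \ref{haag} gives (\ref{c1}), as well as
\[
m_2\ge(\E Z_p^p)^{2/p}\ge h_p^2,\qquad \E Z_4^4\le\gamma_4^4=3.
\]
If $h_p=\gamma_p$, then (\ref{c2}) follows from $aZ_p+c|\tau|\ge Z_p$. We may therefore assume $h_p^2=2^{-t}$, so that $m_2\ge2^{-t}$.

To bound $m_1$, put $\eta=2t/(1+2t)$. Then $\frac12=\frac{1-\eta}p+\frac\eta4$, so $Z_2\le Z_p^{1-\eta}Z_4^\eta$. The inequalities of H\"older and Cauchy--Schwarz give
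\[
1=\E Z_2^2\le(\E Z_2Z_p)^{1-\eta}(\E Z_2Z_4)^\eta\le m_1^{1-\eta}\,3^{\eta/4}.
\]
Hence $m_1\ge3^{-t/2}$, and
\begin{equation}\label{logs}
\ln\big(m_2^{a^2}m_1^{2ac}\big)\ge-t\,(a^2\ln2+ac\ln3).
\end{equation}
Because $t<ac$,
\[
a^2\ln2+ac\ln3+\frac t2\le0.7a^2+1.6ac=a(1.6-0.9a)\le\frac{1.6^2}{3.6}<0.72 .
\]
So the right side of (\ref{logs}) is at least $-0.72\,t+t^2/2$, which is at least $\ln\gamma_p^2$ by Lemma \ref{gauss}(ii). With (\ref{amgm}), this proves (\ref{c2}).\qed
\end{proof}

\begin{remark}
For $p=q=2$ the two bounds in (\ref{sandwich}) coincide. Theorem \ref{main} then gives a primal form of the hidden convexity found in \cite{YXW}.
\end{remark}

\begin{corollary}\label{upper}
Problem $({\rm BE}_{p,q})$, with input $A,b,\alpha,\beta$, is approximable within every $K>\Theta(p,q)$.
\end{corollary}
\begin{proof}
If $M$ has a nontrivial kernel, the value is zero, so assume that it does not.

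Let $1\le p\le2\le q<\infty$. The feasible set of (CR) then lies between two explicit balls of polynomial encoding length, and $v({\rm CR})$ has a positive lower bound of polynomial encoding length. The ellipsoid method \cite{GLS} computes $v({\rm CR})$ to any fixed relative accuracy in polynomial time, and Theorem \ref{main} applies.

For $p=\infty$ we enumerate the largest coordinate, as is done in $\ell_1$ hyperplane fitting \cite{BD}. By (\ref{hom}) and the symmetry $y\mapsto-y$,
\[
\frac1{v({\rm BE}_{\infty,q})}=\max_{1\le i\le n,\ \sigma=\pm1}\ \max\{\alpha\sigma x_i+\beta\tau:\ \|My\|_q\le1\}.
\]
These $2n$ convex programs are solved in the same way.\qed
\end{proof}

\section{Lower bounds}
We now show that Corollary \ref{upper} cannot be improved.

\begin{theorem}\label{lower}
Let $1\le K<\Theta(p,q)$. Assume ETH if $q\le2\le p<\infty$, and assume ${\rm P}\ne{\rm NP}$ otherwise. Then $({\rm BE}_{p,q})$ is not approximable within $K$. The same holds when the input is $(A,b)$ and the tolerances are the standard ones.
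\end{theorem}

There is nothing to prove for $p=\infty$, so $p$ is finite in Sections 4.1--4.3.

\subsection{Reduction from a ratio of norms}
For matrices $B$ and $C$ of full column rank, with the same number of columns, consider
\[
({\rm RN}_{p,q})\qquad\varrho(B,C)=\min_{z\ne0}\frac{\|Cz\|_q}{\|Bz\|_p}.
\]
By the next lemma, it suffices to prove the lower bounds for this problem.

\begin{lemma}\label{red}
If $({\rm BE}_{p,q})$ is approximable within $K$, with given or with standard tolerances, then $({\rm RN}_{p,q})$ is approximable within every $K'>K$.
\end{lemma}
\begin{proof}
Let $B$ have $N$ rows, write $\varrho=\varrho(B,C)$, and fix a rational $\epsilon>0$. The number $U=\|Ce_1\|_1/\|Be_1\|_\infty$ is an upper bound for $\varrho$. Put
\[
A_0=\begin{pmatrix}CB^+\\ (NU/\epsilon)(I-BB^+)\end{pmatrix},\qquad
\Lambda=\frac{\max\{U,\|A_0\|_1\}}\epsilon,
\]
\[
A=\begin{pmatrix}A_0&0\\0&\Lambda\\0&0\end{pmatrix},\qquad
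b=\begin{pmatrix}0\\0\\1\end{pmatrix}.
\]
Then $\|b\|_q=1$ and $\Lambda\le\|A\|_{p\to q}\le(1+\epsilon)\Lambda$. Take $\beta=1$ and any $\alpha\in[\Lambda,(1+\epsilon)\Lambda]$. This covers both $\alpha=\Lambda$ and the standard tolerances.

For $x=(x',x'')\in\R^N\times\R$,
\begin{eqnarray*}
\|x\|_p&\le&\|BB^+x'\|_p+\|(I-BB^+)x'\|_p+|x''|\\
&\le&\left(\frac1\varrho+\frac\epsilon U+\frac1\Lambda\right)\|Ax\|_q\ \le\ \frac{1+2\epsilon}\varrho\,\|Ax\|_q .
\end{eqnarray*}
We also have $\|Ax-b\|_q\ge\max\{\|Ax\|_q,1\}$ and $1\le\epsilon\alpha/\varrho$. These give the first inequality in
\begin{equation}\label{transfer}
\frac{\varrho}{(1+3\epsilon)\alpha}\le v({\rm BE}_{p,q})\le\frac\varrho\alpha .
\end{equation}
For the second, take $x=(\lambda Bz,0)$ with $z$ optimal for $({\rm RN}_{p,q})$ and let $\lambda\to\infty$. Thus $\Lambda\,v({\rm BE}_{p,q})$ determines $\varrho$ within the factor $(1+\epsilon)(1+3\epsilon)$.\qed
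\end{proof}

\begin{remark}
The same construction shows, with no complexity assumption, that the constant in Theorem \ref{main} is best possible. Let $B=C$ have $N$ rows that are unit vectors in $\R^d$. The matrix $Y={\rm diag}(BB^T,0,0)$ has $s(Y)=N^{1/p}$ and $\rho(Y)=N^{1/q}$. By (\ref{transfer}),
\[
v({\rm CR})\,v({\rm BE}_{p,q})\ge N^{1/p-1/q}\varrho(B,B)/(1+3\epsilon).
\]
As the rows become equidistributed, $N^{1/p-1/q}\varrho(B,B)$ tends to $\|u_1\|_{L_q}/\|u_1\|_{L_p}$, where $u$ is uniform on the unit sphere. This ratio tends to $\gamma_q/\gamma_p$ as $d\to\infty$.
\end{remark}

\subsection{The case $p<q$}
The following lemma is essentially the decoding step of \cite{GRSW,BRS}. We include the proof for the form that we need.

\begin{lemma}\label{sub}
For every $\eta\in(0,1)$ there is an $L$ such that, given a rational subspace $H\subseteq(\R^L)^V$, it is NP-hard to distinguish the following two cases:
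\begin{itemize}
\item[(i)] there is $z\in H$ all of whose blocks $z_u$ are standard basis vectors;
\item[(ii)] for every $z\in H$, fewer than $\eta|V|$ blocks satisfy both $\|z_u\|_\infty\ge\eta$ and $\|z_u\|_2\le1/\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Theorem \ref{lc} with $\zeta=\eta^{10}/64$ and $\delta=\eta^{10}/(1024k^4)$. Define $H$ by the equations
\[
\sum_{i\in\pi_{e,u}^{-1}(j)}z_u(i)=\sum_{i\in\pi_{e,w}^{-1}(j)}z_w(i),\qquad e=\{u,w\}\in E,\quad 1\le j\le L'.
\]
A labeling that satisfies all edges gives (i).

Suppose that (ii) fails for some $z\in H$, and let $V_0$ be the set of vertices that satisfy the two inequalities. For $u\in V_0$ put
\[
S_u=\{i:|z_u(i)|\ge\eta/2\},\qquad T_u=\{i:|z_u(i)|\ge\eta/(4k)\}.
\]
Then $1\le|S_u|\le4/\eta^4$ and $|T_u|\le16k^2/\eta^4$. Call an edge $e$ inside $V_0$ good if $\pi_{e,u}$ is injective on $T_u$ at both endpoints $u$. By (b), at most $\delta(16k^2/\eta^4)^2|E|=\eta^2|E|/4$ edges inside $V_0$ are not good. By (c), at least $\eta^2|E|/4$ edges are good.

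Let $e=\{u,w\}$ be good. Choose $i$ with $|z_u(i)|\ge\eta$ and put $j=\pi_{e,u}(i)$. At each endpoint, the fiber over $j$ contains at most one index of $T_u$ or $T_w$, respectively. By (a), its other indices contribute at most $\eta/4$ in absolute value. So the sum over the fiber at $u$ has absolute value at least $3\eta/4$. The sum at $w$ is the same, so the fiber at $w$ contains an element of $S_w$.

Now label each $u\in V_0$ independently by a uniform element of $S_u$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\eta^2/4)(\eta^4/4)^2=\zeta$. Hence (ii) holds whenever every labeling satisfies fewer than $\zeta|E|$ edges.\qed
\end{proof}

\begin{proposition}\label{plq}
Let $p<q\le\infty$ and $1\le K<\Theta(p,q)$. Then $({\rm RN}_{p,q})$ is not approximable within $K$ unless ${\rm P}={\rm NP}$.
\end{proposition}
\begin{proof}
For $z\in\R^L$ let $[z]_r=\|\sum_i z_i\xi_i\|_{L_r}$, with independent uniform signs $\xi_i$. Define
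\[
\phi(z)=\begin{cases}[z]_p,&p\le2,\\ \|z\|_p,&p>2,\end{cases}\qquad
\psi(z)=\begin{cases}[z]_q,&q\ge2,\\ \|z\|_q,&q<2.\end{cases}
\]
Then $\phi(z)\le\|z\|_2\le\psi(z)$, with equality for standard basis vectors.

Suppose that $\|z\|_2=1$ and $\|z\|_\infty\to0$, with $L$ allowed to vary. The central limit theorem and Khintchine's inequality give $[z]_r\to\gamma_r$ for finite $r$. Also $[z]_\infty=\|z\|_1\to\infty$, while $\|z\|_r\to0$ for $r>2$ and $\|z\|_r\to\infty$ for $r<2$. In all cases $\psi(z)/\phi(z)\to\Theta(p,q)$. Fix $K<K_1<K_2<\Theta(p,q)$. There is then a $\kappa>0$, independent of $L$, such that
\begin{equation}\label{flat}
\|z\|_\infty\le\kappa\|z\|_2\quad\Longrightarrow\quad\psi(z)\ge K_2\,\phi(z).
\end{equation}
Since $p<q$, we can choose $\eta\in(0,1)$ so small that
\begin{equation}\label{eta}
\frac\eta\kappa+\frac{K_1}{K_2}+K_1\big((K_1+1)\eta\big)^{1/p-1/q}<1 .
\end{equation}

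Take $H$ from Lemma \ref{sub}; we may assume $H\ne\{0\}$. Give $V$ the uniform probability measure, and consider
\begin{equation}\label{ratioH}
\min_{z\in H\setminus\{0\}}\frac{\|\psi(z_u)\|_{L_q(V)}}{\|\phi(z_u)\|_{L_p(V)}} .
\end{equation}
Because $L$ is a constant, all $2^L$ sign vectors can be listed. In a rational basis of $H$, (\ref{ratioH}) is therefore an explicit multiple of an instance of $({\rm RN}_{p,q})$ of polynomial size. In case (i) its value is at most $1$. We show that in case (ii) its value exceeds $K_1$, which proves the proposition.

Suppose instead that some $z\in H$ has $\|\phi(z_u)\|_{L_p(V)}=1$ and $\|\psi(z_u)\|_{L_q(V)}\le K_1$. Split $V$ into three sets, and bound the $L_p(V)$ norm of $\phi(z_u)$ restricted to each.
\begin{itemize}
\item On the set where $\|z_u\|_2\le\eta/\kappa$, the norm is at most $\eta/\kappa$.
\item On the set where $\|z_u\|_2>\eta/\kappa$ and $\|z_u\|_\infty<\eta$, (\ref{flat}) applies. The norm is at most $K_1/K_2$.
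\item On the remaining set, $\|z_u\|_\infty\ge\eta$. The average of $\|z_u\|_2$ over $V$ is at most $K_1$, so at most a $K_1\eta$ fraction of the vertices have $\|z_u\|_2>1/\eta$. By (ii), the remaining set has measure at most $(K_1+1)\eta$. By H\"older's inequality and $\phi\le\psi$, the norm is at most $K_1((K_1+1)\eta)^{1/p-1/q}$.
\end{itemize}
By the triangle inequality the three bounds add up to at least $1$. This contradicts (\ref{eta}).\qed
\end{proof}

\subsection{The case $q\le p$}
Here we follow the plan used for operator norms in \cite{BGGLT}: obtain a small gap by embedding a Euclidean space, and then enlarge it by tensor powers. Both lemmas below are standard.

\begin{lemma}\label{emb}
Fix a rational $r\in[1,\infty)$ and $\epsilon\in(0,1)$. In time polynomial in $d$, one can construct a rational matrix $G$ such that
\[
(1-\epsilon)\|z\|_2\le\|Gz\|_r\le(1+\epsilon)\|z\|_2\qquad\text{for all }z\in\R^d.
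\]
\end{lemma}
\begin{proof}
For a fixed integer $J$, one can construct in polynomial time a multiset $S\subseteq\{\pm1\}^{d\times J^2}$ such that a uniform element $\xi\in S$ has $J$-wise independent uniform entries \cite{ABI}. For a unit vector $z$, let $X=J^{-1}\sum_{i,j}z_i\xi_{ij}$. Its coefficient vector has Euclidean norm $1$ and entries of absolute value at most $1/J$. Its first $J$ moments are the same as for fully independent signs.

Along any sequence of choices of $(J,d,z)$ with $J\to\infty$, all moments of $X$ therefore converge to the standard normal moments. By the method of moments and uniform integrability, $\|X\|_{L_r}\to\gamma_r$. So some $J=J(r,\epsilon)$ gives $|\,\|X\|_{L_r}/\gamma_r-1|\le\epsilon/2$ for all $d$ and $z$. Take as rows of $G$ the linear forms $z\mapsto X$, for $\xi\in S$, multiplied by a close rational approximation of $|S|^{-1/r}/\gamma_r$.\qed
\end{proof}

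\begin{lemma}\label{tensor}
Let $q\le p<\infty$. If $({\rm RN}_{p,q})$ is approximable within some constant, then it is approximable within every $K>1$.
\end{lemma}
\begin{proof}
Write $\varrho=\varrho(B,C)$ and $\varrho'=\varrho(B',C')$. We claim that $\varrho(B\otimes B',C\otimes C')=\varrho\varrho'$. Product vectors give ``$\le$''. For the converse, take any matrix $X$ and put $D=BXC'^T$. Apply the definition of $\varrho'$ to the rows of $BX$, then Minkowski's inequality, and then the definition of $\varrho$ to the columns of $XC'^T$:
\[
\varrho'\|BXB'^T\|_p\le\Big(\sum_i\|D_{i\cdot}\|_q^p\Big)^{1/p}\le\Big(\sum_j\|D_{\cdot j}\|_p^q\Big)^{1/q}\le\frac{\|CXC'^T\|_q}\varrho .
\]
This proves the claim. An algorithm with factor $K_0$, run on the $k$th tensor power for a fixed $k$, thus determines $\varrho$ within $K_0^{1/k}$.\qed
\end{proof}

\begin{proposition}\label{same}
Let $q\le p<\infty$, with $p<2$ or $q>2$. Then $({\rm RN}_{p,q})$ is not approximable within any constant unless ${\rm P}={\rm NP}$.
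\end{proposition}
\begin{proof}
Suppose it is approximable within a constant. By Lemma \ref{tensor}, it is approximable within every $K>1$. Replacing $C$ by $GC$ or $B$ by $GB$, with $G$ from Lemma \ref{emb} for $r=q$ or $r=p$, shows that the same is true of $({\rm RN}_{p,2})$ and $({\rm RN}_{2,q})$. If $p<2$, then $\Theta(p,2)=1/\gamma_p>1$. If $q>2$, then $\Theta(2,q)=\gamma_q>1$. In either case Proposition \ref{plq} gives ${\rm P}={\rm NP}$.\qed
\end{proof}

For the remaining pairs we use moments to detect matrices of rank one, as Barak et al.\ \cite{BBH} did for the $2\to4$ norm.

\begin{proposition}\label{eth}
Let $q\le2\le p<\infty$ and $(p,q)\ne(2,2)$. Under ETH, $({\rm RN}_{p,q})$ is not approximable within any constant.
\end{proposition}
\begin{proof}
Let $\chi_1,\chi_2,\dots$ be independent chi-squared variables with two degrees of freedom. For $X\in\mathbb C^{d\times d}$ with singular values $\sigma_1\ge\dots\ge\sigma_d$, define
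\[
\nu_r(X)^r=\E\Big(\sum_i\sigma_i^2\chi_i\Big)^{r/2}\Big/\ \E\chi_1^{r/2}.
\]
Jensen's inequality gives $\nu_p(X)\le\|X\|_2\le\nu_q(X)$, with equality when $X$ has rank one.

We first show that there is $\theta=\theta(p,q)>1$ such that
\begin{equation}\label{far}
\|X\|_2=1,\quad\sigma_1^2\le3/4\quad\Longrightarrow\quad\nu_q(X)\ge\theta\,\nu_p(X).
\end{equation}
Under the hypothesis, some initial set $I$ of indices has $\lambda=\sum_{i\in I}\sigma_i^2\in[1/4,3/4]$. Then
\[
\sum_i\sigma_i^2\chi_i=\sum_{i\in I,\,j\notin I}\frac{\sigma_i^2\sigma_j^2}{\lambda(1-\lambda)}\,\big(\lambda\chi_i+(1-\lambda)\chi_j\big)
\]
is a convex combination of identically distributed variables. With $X_\lambda={\rm diag}(\sqrt\lambda,\sqrt{1-\lambda})$, Jensen's inequality gives
\[
\nu_p(X)\le\nu_p(X_\lambda)\le1\le\nu_q(X_\lambda)\le\nu_q(X).
\]
At least one of the two middle inequalities is strict, since $p>2$ or $q<2$. Compactness of $[1/4,3/4]$ proves (\ref{far}).

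Given $P$ as in Theorem \ref{hm}, consider
\begin{equation}\label{ratioP}
\min_{X\ne0}\frac{\left(\nu_q(X)^q+(10\theta\,\|X-PX\|_2)^q\right)^{1/q}}{\nu_p(X)} .
\end{equation}
If $h(P)=1$, some $X$ of rank one has $PX=X$, and the value is at most $1$.

Suppose $h(P)\le1/2$, and let $\|X\|_2=1$. If $\|X-PX\|_2\ge1/10$, the quotient is at least $\theta$. Otherwise, every $Z$ of rank one with $\|Z\|_2=1$ satisfies
\[
|\langle Z,X\rangle|\le\|PZ\|_2+\|X-PX\|_2\le\frac1{\sqrt2}+\frac1{10}<\frac{\sqrt3}2,
\]
where we used $P^2\preceq P$. Then $\sigma_1^2<3/4$, and the quotient is at least $\theta$ by (\ref{far}). So the value of (\ref{ratioP}) is at least $\theta$.

It remains to express (\ref{ratioP}) through $({\rm RN}_{p,q})$. Let $\hat X$ be the real matrix of order $2d$ that represents $X$. It depends linearly on the real coordinates of $X$, and it has each $\sigma_i$ as a singular value twice. Let $G$ be given by Lemma \ref{emb} in dimension $2d$, with rows $G_j$, and let $g$ be a standard normal vector. Up to a factor between $(1-\epsilon)^r$ and $(1+\epsilon)^r$ at each sign $\approx$,
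\[
\|G\hat XG^T\|_r^r\approx\sum_j\|\hat XG_j^T\|_2^r=\gamma_r^{-r}\,\E\|G\hat X^Tg\|_r^r\approx\gamma_r^{-r}\,\E\|\hat X^Tg\|_2^r .
\]
The last expression is $\nu_r(X)^r$ times a constant that depends only on $r$. Use this for $r=p$ and $r=q$. Apply Lemma \ref{emb} also to $\|X-PX\|_2$, with $P$ replaced by a close rational approximation. We obtain an instance of $({\rm RN}_{p,q})$ of polynomial size whose value is within any prescribed constant factor greater than one of (\ref{ratioP}).

By Theorem \ref{hm}, $({\rm RN}_{p,q})$ is not approximable within any $K<\theta$. Lemma \ref{tensor} then excludes every constant.\qed
\end{proof}

Propositions \ref{plq}, \ref{same} and \ref{eth} cover all pairs with $p<\infty$ other than $(2,2)$, where $\Theta=1$. With Lemma \ref{red}, they prove Theorem \ref{lower}.

\subsection{The standard tolerances}
The norm $\|A\|_{p\to q}$ can be computed to any accuracy in polynomial time when $p=q=2$, when $p=1$, and when $q=\infty$. So Corollary \ref{upper} and Theorem \ref{lower} have the following consequence for the criterion as it is normalized in \cite{YXW}.

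\begin{corollary}
Assume ${\rm P}\ne{\rm NP}$ and use the standard tolerances.
\begin{itemize}
\item[(i)] If $p\in\{2,\infty\}$, then $({\rm BE}_{p,p})$ is approximable within every $K>1$. For every other $p$, including $p=1$, it is not approximable within any constant.
\item[(ii)] For $2\le q<\infty$, problem $({\rm BE}_{1,q})$ is approximable within every factor above $\sqrt{\pi/2}\,\gamma_q$ and within no factor below it. Here a perturbation of $A$ is measured by the largest $\ell_q$ norm of its columns.
\end{itemize}
\end{corollary}

\section{Conclusion}
The hidden convexity of the Euclidean backward error problem extends to the range $1\le p\le2\le q<\infty$ with a worst-case loss of exactly $\gamma_q/\gamma_p$. Unless ${\rm P}={\rm NP}$, no polynomial time method guarantees a smaller factor. Outside this range, only $p=\infty$ admits a constant factor, under the assumptions of Theorem \ref{lower}. We do not know whether ETH can be replaced by ${\rm P}\ne{\rm NP}$ in Proposition \ref{eth}. For $(p,q)=(4,2)$ this is the corresponding question for the $2\to4$ operator norm.

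\end{document}
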